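# How often can gradient descent lose its alignment with the max-margin direction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, gradient descent with the logistic or exponential loss converges in direction to the max-margin classifier, and it acquires a weak correlation with that classifier early in training. We ask how many times alignment can be gained and then lost on the way. For $n$ points in dimension $4\le d\le n$, we show that the worst-case number is $\exp(\Theta(d\log(2n/d)))$. In high dimension it is $2^{\Theta(n)}$. The lower bound holds from zero initialization and for arbitrarily small stepsizes, with the parameter alternating between nearly parallel and nearly orthogonal to its limiting direction. The upper bound involves neither the margin nor any other condition number. Its proof divides the regularization path according to how fast the gradient decays, and counts each part combinatorially.

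## 1 Introduction

Suppose that a linear classifier is trained on separable data by the recursion
$$
w(t+1)=w(t)-\eta\nabla L(w(t)),\qquad t=0,1,2,\dots,
$$
where $L$ is the logistic or exponential risk. The direction $u(t)=w(t)/\|w(t)\|$ converges to the max-margin direction $u_*$, though only at a logarithmic rate [1]. Bao [2] studied the early stage of this process and bounded the time needed for *weak alignment*, where $\langle u(t),u_*\rangle$ reaches a level between the margin $\gamma$ and $\sqrt\gamma$.

These results describe the two ends of training. Suppose that, somewhere in between, the alignment reaches $0.99$. Can it fall back to $0.01$? We call such an event a *relapse*. How many relapses can $n$ training points cause?

One might expect at most one relapse per point, occurring when that point starts to dominate the gradient. On the other hand, it is not clear that any function of $n$ is an upper bound. Convergence estimates deteriorate as $\gamma\to0$, and the parameter may pass through arbitrarily many scales before they apply.

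We show that the worst case is finite but exponential. For example, $98$ points in $\mathbb R^{40}$ can take the alignment from above $0.99$ to below $0.01$ more than half a million times, while the risk decreases at every step. Theorems 6 and 7 give upper and lower bounds that match up to a constant factor in the exponent.

### 1.1 Setup

The norm is Euclidean, and $C$ denotes an absolute constant that may change between occurrences. The signed data $z_i=y_ix_i\in\mathbb R^d$ satisfy $\|z_i\|\le1$ and are separable:
$$
\gamma:=\max_{\|u\|=1}\min_i\langle u,z_i\rangle>0,
$$
with maximizer $u_*$. The risk is $L(w)=\frac1n\sum_i\ell(\langle w,z_i\rangle)$, where $\ell(m)=e^{-m}$ or $\ell(m)=\log(1+e^{-m})$. All results hold for both losses. Both satisfy
$$
0<-\ell'\le\ell,\qquad 0<\ell''\le\ell,\qquad |\ell'''|\le\ell''. \tag{1}
$$
Throughout, the stepsize is constant and $0<\eta\le1/L(w(0))$.

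Following [2], put $V(t)=1-\langle u(t),u_*\rangle$, ignoring any iteration with $w(t)=0$. Fix thresholds $0<\delta_1<\delta_2<1$. A trajectory has *$N$ relapses* if there are times $\tau_1<\dots<\tau_{2N}$ with
$$
V(\tau_j)\le\delta_1\ \text{ for odd }j,\qquad V(\tau_j)\ge\delta_2\ \text{ for even }j.
$$
Let $N(n,d)$ be the supremum of $N$ over all such datasets with at most $n$ points in $\mathbb R^d$, all initializations, and all admissible stepsizes. We also write
$$
B=\sum_{i\le d}\binom ni .
$$

### 1.2 Related work

The max-margin bias was established by Soudry et al. [1], and Ji and Telgarsky [3] obtained rates that are tight in $n$ and $t$. These estimates, like the early-stage estimates of [2], depend on the margin. Xiao and Jia [4] approximate logistic gradient descent by a path with finitely many segments, for a fixed dataset as the initialization grows. Our upper bound concerns the actual iterates and is uniform over datasets. Path-length bounds for self-contracted curves [5] control the motion within one scale of $\|w\|$, but do not limit the number of scales on which the direction moves.

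Ji et al. [6] proved that gradient descent and the regularization path have the same limiting direction whenever either has one. Wu et al. [7] bound the angle between the two paths by $\pi/4$ at all times. We build on the distance inequality used in [6] to obtain an arbitrarily accurate comparison over finite ranges of scales. The paper [6] also constructs a smooth convex loss for which the direction never converges, so convexity alone cannot bound the number of turns.

The closest lower bounds concern other paths. The regularization paths of the SVM [8] and the Lasso [9] can have exponentially many linear pieces, and the central path of a linear program can have exponential total curvature [10]. Many bends do not by themselves force the normalized parameter to swing, whereas we require it to cross nearly a right angle each time. Our construction adapts the folding idea behind small extended formulations of polygons [11, 12]. Our upper bound is similar in spirit to condition-free decompositions of the central path [13].

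### 1.3 Review of gradient descent dynamics

The following facts are standard; see [6, Section 2]. Write $\Delta_t=\|w(t+1)-w(t)\|$.

**Lemma 1 (Descent).** The risk decreases strictly to $0$. Moreover:

(a) If $L(y)\le L(w(t))$, then $\|w(t)-y\|\le\|w(s)-y\|$ for all $s\le t$, and $\|w(t+1)-y\|^2\le\|w(t)-y\|^2+\Delta_t^2$.

(b) $\sum_{s<t}\Delta_s^2\le\min\{2,\ 2\Delta_0\|w(t)-w(0)\|\}$.

*Proof.* By (1), $\nabla^2L(w)\preceq L(w)I$. Assume inductively that $\eta L(w(t))\le1$. Consider a partial step of size $\eta'\le\eta$ along which the risk stays at most $L(w(t))$. By Taylor's formula, it lowers the risk by at least $\frac{\eta'}2\|\nabla L(w(t))\|^2$, which is positive by separability. The largest such $\eta'$ is therefore $\eta$, and
$$
\Delta_t^2\le2\eta\,[L(w(t))-L(w(t+1))].
$$
Summing gives (b), where the second bound uses convexity at $w(0)$. Convexity also gives
$$
\begin{aligned}
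\|w(t+1)-y\|^2-\|w(t)-y\|^2&\le\Delta_t^2-2\eta[L(w(t))-L(y)]\\
&\le-2\eta[L(w(t+1))-L(y)].
\end{aligned}
$$
This proves (a). Summing it shows that $\lim_tL(w(t))\le L(y)$ for every $y$. ∎

## 2 Structural properties of the two paths

Both of our bounds compare gradient descent with a sequence of reference points. The comparison is indexed by risk levels, so it requires no estimate of elapsed time.

**Lemma 2 (Tracking).** Let $\lambda_1\ge\dots\ge\lambda_J>0$, and let $y_1,\dots,y_J$ satisfy $L(y_j)\le\lambda_j$. Let $t_j$ be the first time with $L(w(t_j))\le\lambda_j$, and put $y_0=w(0)$. Then
$$
\|w(t_J)-y_J\|^2\le\sum_{j=0}^{J-1}\|y_{j+1}-y_j\|^2-2\sum_{j=1}^{J-1}\langle w(t_j)-y_j,\,y_{j+1}-y_j\rangle+\sum_{t<t_J}\Delta_t^2 .
$$

*Proof.* Put $t_0=0$. For $t_j\le t<t_{j+1}$ we have $L(y_{j+1})<L(w(t))$. Lemma 1(a) gives
$$
\|w(t_{j+1})-y_{j+1}\|^2\le\|w(t_j)-y_{j+1}\|^2+\sum_{t_j\le t<t_{j+1}}\Delta_t^2 .
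$$
Expand the first term on the right around $y_j$, and sum over $j$. ∎

For the upper bound, the reference points lie on the regularization path. Define
$$
F(x)=nL(w(0)+x),\qquad x(\rho)=\arg\min_{\|x\|\le\rho}F(x),\qquad v(\rho)=x(\rho)/\rho .
$$
Since $\nabla F$ never vanishes, the minimizer is unique and lies on the sphere. Let $m_i=\langle w(0)+x(\rho),z_i\rangle$, $q_i=-\ell'(m_i)$ and $h_i=\ell''(m_i)$. The optimality condition reads
$$
\sum_iq_iz_i=\mu x=gv,\qquad \mu>0,\quad g=\mu\rho .
$$

The minimizer of $F+\frac\mu2\|\cdot\|^2$ is smooth in $\mu$, with derivative $-(H+\mu I)^{-1}x$, where $H=\sum_ih_iz_iz_i^\top$. Hence $d\log\rho/d\log\mu=-\beta$, where
$$
\beta:=\mu\langle v,(H+\mu I)^{-1}v\rangle\in(0,1].
$$
All these quantities are therefore smooth in $\rho$, and
$$
\frac{d}{d\rho}F(x(\rho))=-g,\qquad \frac{d\log g}{d\log\rho}=1-\frac1\beta\le0. \tag{2}
$$

We will also use a form of the classical monotonicity estimate for resolvents [14].

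**Lemma 3 (Two radii).** Let $\rho<\rho'$, with primes marking quantities at $\rho'$. Then
$$
|q_i-q_i'|\,|m_i-m_i'|\le g\rho'\ \text{ for every }i,\qquad \|v-v'\|^2\le2\log(g/g').
$$

*Proof.* The optimality conditions give
$$
\begin{aligned}
\sum_i(q_i-q_i')(m_i'-m_i)&=\langle gv-g'v',\,\rho'v'-\rho v\rangle\\
&=(g-g')(\rho'-\rho)-\tfrac12(g\rho'+g'\rho)\|v-v'\|^2 .
\end{aligned}
$$
Every summand on the left is nonnegative, and the right side is at most $g\rho'$. This proves the first claim. Nonnegativity of the right side gives $\frac12\|v-v'\|^2\le1-g'/g\le\log(g/g')$. ∎

## 3 Main result

Fix $\varepsilon\in(0,1/2]$. Call an interval $I$ of radii *short* if $\sup I\le2\inf I$, and *straight* if $\|v(\rho)-v(\rho')\|\le\varepsilon$ for all $\rho,\rho'\in I$. We will cover any bounded range of radii by a number of such intervals that depends only on $n$, $d$ and $\varepsilon$.

Put $\theta=c_0\varepsilon^2/n\le1/4$, where $c_0>0$ is a sufficiently small absolute constant. Call a radius *cruising* if $\beta\ge\theta$, and *braking* otherwise. By (2), the gradient decays rapidly at braking radii.

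We first give each cruising radius a combinatorial label. However far apart two radii with the same label are, the gradient can shrink only by a bounded factor between them.

**Lemma 4 (Cruising radii).** The cruising radii are covered by $O(nB^2\varepsilon^{-2}\log(n/\varepsilon))$ intervals, each short or straight.

*Proof.* Put $A=2n/\theta$ and $\Gamma=8nA/\theta$.

*Choosing a subspace.* At a cruising radius, use the familiar maximum-volume rule: choose $S\subseteq[n]$ to maximize the Gram determinant of the vectors $(h_i/(A\mu))^{1/2}z_i$, $i\in S$. The empty set has determinant $1$, so the chosen vectors are independent. Let $\Pi$ project onto their orthogonal complement, and put $\pi_j=\|\Pi z_j\|$.

Adding a vector cannot increase the determinant, so
$$
h_j\pi_j^2\le A\mu\quad\text{for every }j. \tag{3}
$$
Removing a vector cannot increase it either. Thus the inverse Gram matrix has diagonal entries at most $1$, and the Gram matrix has eigenvalues at least $1/n$. It follows that $H\succeq(A\mu/n)(I-\Pi)$, whence $\theta\le\beta\le\|\Pi v\|^2+\theta/2$. In particular,
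$$
\|\Pi v\|\ge\theta. \tag{4}
$$

*Labels.* There are at most $B$ choices of $S$. The radii with $\rho\pi_j\in[1/\Gamma,\Gamma]$ for some $j$ are therefore covered by $O(nB\log\Gamma)$ short intervals. Label each remaining cruising radius by
$$
\big(S,\ \{j:\rho\pi_j>\Gamma\},\ \{j:m_j<0\}\big).
$$
Given $S$, the second entry takes at most $n+1$ values. The third is cut out by a homogeneous halfspace, so it takes at most $B$ values by the Sauer–Shelah lemma. There are at most $(n+1)B^2$ labels.

*Two radii with one label.* Let $\rho<\rho'$ share a label. Projecting the optimality conditions and using (4),
$$
\theta g\le g'+\sum_j|q_j-q_j'|\,\pi_j. \tag{5}
$$
Each index falls into one of three cases.

- Suppose $\rho\pi_j>\Gamma$. For the exponential loss $q_j=h_j$, and for the logistic loss $|q_j-\mathbf 1\{m_j<0\}|\le2h_j$. Since the labels agree, both losses satisfy $|q_j-q_j'|\le2(h_j+h_j')$. By (3) at the two radii, the summand is at most $4Ag/\Gamma$.
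- Suppose $\rho'\pi_j<1/\Gamma$ and $|m_j-m_j'|\ge1$. By Lemma 3, the summand is at most $g\rho'\pi_j\le g/\Gamma$.
- Suppose $\rho'\pi_j<1/\Gamma$ and $|m_j-m_j'|<1$. By (1), $|q_j-q_j'|\le eh_j'|m_j-m_j'|$. By Lemma 3 and (3), the square of the summand is at most $eh_j'\pi_j^2g\rho'\le eAgg'$.

Since $4nA/\Gamma=\theta/2$, inequality (5) gives
$$
\tfrac12\theta g\le g'+n\sqrt{eAgg'}\le(1+n\sqrt{eA})\sqrt{gg'} .
$$
Hence $g/g'\le\Gamma^2$.

Because $g$ is monotone, $\log g$ varies by at most $2\log\Gamma$ on the convex hull of all radii with a given label. Split this hull into $O(\varepsilon^{-2}\log\Gamma)$ intervals on which $\log g$ varies by at most $\varepsilon^2/2$. By Lemma 3, they are straight. ∎

On an interval of braking radii, the path stays close to the solution of a parametric quadratic program. Its constraints involve only the function space
$$
\mathcal F=\operatorname{span}\{1,\ \log s,\ \sqrt s,\ s\}.
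$$
A nonzero $f\in\mathcal F$ has at most three positive zeros. This follows from Rolle's theorem, since $sf'(s)$ is a polynomial of degree at most two in $\sqrt s$.

**Lemma 5 (Braking radii).** Every bounded interval of braking radii is covered by $O(n^22^dB/\varepsilon)$ intervals, each short or straight.

*Proof.* Let $\bar\rho$ be the right endpoint, and use bars for quantities there. The interval $[\bar\rho/2,\bar\rho]$ is short, so consider $\rho\le\bar\rho/2$.

*Reduction to a polyhedron.* Put $E(\rho)=\rho g(\rho)$ and $s=2\theta E(\rho)$. By (2), $d\log E/d\log\rho\le-1/(2\theta)$ at braking radii. Thus $s$ is strictly decreasing in $\rho$, and integration gives
$$
F(x(\rho))-F(\bar x)\le s,\qquad E(\bar\rho)\le2^{-1/(2\theta)}E(\rho)\le s. \tag{6}
$$
Define the nonnegative remainders
$$
D_i(y)=\ell(\bar m_i+\langle y-\bar x,z_i\rangle)-\ell(\bar m_i)-\ell'(\bar m_i)\langle y-\bar x,z_i\rangle .
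$$
For $\|y\|\le\bar\rho$,
$$
F(y)-F(\bar x)-\sum_iD_i(y)=\bar g\langle\bar v,\bar x-y\rangle\in[0,2E(\bar\rho)]. \tag{7}
$$
Lemma 10 in Appendix A supplies functions $\omega_i^\pm$, each consisting of at most three pieces from $\mathcal F$, such that
$$
P(s)=\{y:\ \pm\langle y-\bar x,z_i\rangle\le\omega_i^\pm(s)\text{ for all }i\}
$$
satisfies
$$
\{y:\max_iD_i(y)\le s\}\subseteq P(s)\subseteq\{y:\max_iD_i(y)\le Cs\}.
$$

Let $y=y(s)$ be the minimum-norm point of $P(s)$. By (6) and (7), $x=x(\rho)$ belongs to $P(s)$, so $\|y\|\le\rho$. The same estimates give
$$
F(y)-F(x)\le F(y)-F(\bar x)\le(Cn+2)s .
$$
Using $\|y\|\le\|x\|$ and then convexity,
$$
\|x-y\|^2\le2\rho\langle v,x-y\rangle\le\frac{2\rho}{g}[F(y)-F(x)]\le4(Cn+2)\theta\rho^2 .
$$
For small enough $c_0$ this is at most $(\varepsilon\rho/6)^2$. Hence $y\ne0$, and $y/\|y\|$ is within $\varepsilon/3$ of $v(\rho)$.

*Counting pieces.* Split the $s$-axis into at most $4n+1$ ranges on which every $\omega_i^\pm$ belongs to $\mathcal F$. By the KKT conditions and Carathéodory's theorem, $-y(s)$ is a nonnegative combination of linearly independent active constraint normals. There are at most $2^dB$ possible sets of such normals.

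Fix a range and one such set, and take the minimum-norm solution of the corresponding equalities. Its coordinates and multipliers belong to $\mathcal F$. It equals $y(s)$ whenever it is feasible and its multipliers are nonnegative. These are at most $3n$ sign conditions on members of $\mathcal F$, so they hold on a union of $O(n)$ intervals. Altogether, we obtain $O(n^22^dB)$ intervals on each of which every coordinate of $y(s)$ belongs to $\mathcal F$.

On each of them, the curve $y/\|y\|$ meets almost every hyperplane through the origin at most three times. By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of intersections with a uniformly random such hyperplane. The length is therefore at most $3\pi$. Divide the curve into $O(1/\varepsilon)$ arcs of length at most $\varepsilon/3$. The corresponding intervals of radii are straight. ∎

Together, these lemmas bound the number of turns of any fixed size, whether or not they change the alignment.

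> **Theorem 6 (Margin-free upper bound).** Let $0<\delta\le1/2$, and suppose that $\|w(t)\|\ge\delta\|w(0)\|$ for all $t$. (This is automatic if $w(0)=0$.) If $\tau_0<\dots<\tau_N$ and $\|u(\tau_j)-u(\tau_{j-1})\|\ge\delta$ for every $j$, then
> $$
> N\le\delta^{-Cd}\,n^C\Big(\sum_{i\le d}\binom ni\Big)^3 .
> $$

### 3.1 Proof of Theorem 6

Put
$$
J=\lceil(30/\delta)^2\rceil,\qquad \varepsilon=J^{-2},\qquad r_0=\max\{\|w(0)\|,\Delta_0\}.
$$
For $t\ge1$, define $\rho_t$ by $F(x(\rho_t))=nL(w(t))$. This sequence is strictly increasing. The definition of $x(\rho_t)$ and Lemma 1(a) give
$$
\rho_t\le\|w(t)-w(0)\|\le2\rho_t. \tag{8}
$$

*Gradient descent follows straight intervals.* Suppose that $\rho=\rho_t\ge Jr_0$ and that $[\rho/J,\rho]$ is straight. We claim that
$$
\|u(t)-v(\rho)\|\le\delta/3. \tag{9}
$$
Apply Lemma 2 with $y_j=w(0)+x(j\rho/J)$ and $\lambda_j=L(y_j)$, so that $t_J=t$. Write $v_j=v(j\rho/J)$.

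For $j\ge1$, the increment $y_{j+1}-y_j$ is within $\varepsilon\rho$ of $(\rho/J)v_j$. All increments, including the first, have length at most $2\rho/J$. Convexity gives $\langle w(t_j)-y_j,v_j\rangle\ge0$, and (8) gives $\|w(t_j)-y_j\|\le3\rho$. With Lemma 1(b), we obtain
$$
\|w(t)-y_J\|^2\le\frac{4\rho^2}J+6J\varepsilon\rho^2+4\Delta_0\rho\le\frac{14\rho^2}J .
$$
Since $\|w(0)\|\le\rho/J$, it follows that $\|w(t)-x(\rho)\|\le5\rho/\sqrt J\le\delta\rho/6$. This proves (9).

*Covering the trajectory.* Remove the intervals of Lemma 4 from $(0,\rho_{\tau_N}]$, and apply Lemma 5 to each remaining component. This covers $(0,\rho_{\tau_N}]$ by
$$
M\le(n/\varepsilon)^C2^dB^3
$$
short or straight intervals. In each straight interval $I$, cover the part with $\rho\le J\inf I$ by $O(\log J)$ short intervals. Each of $\rho_{\tau_1},\dots,\rho_{\tau_N}$ now lies in one of the following:

1. the interval $(0,Jr_0]$;
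2. one of $O(M\log J)$ short intervals contained in $[Jr_0,\infty)$;
3. one of at most $M$ straight intervals on which (9) applies.

The indices $j$ belonging to any one interval are consecutive. An interval of the third kind contains at most one index, because $2\delta/3+\varepsilon<\delta$.

*Packing.* On an interval of the second kind, (8) shows that the norms $\|w(t)\|$ differ by a factor of at most $10$. On the first interval, $\|w(t)\|\le3Jr_0$. Lemma 1(b) and the hypothesis also give, for $t\ge1$,
$$
\Delta_0\le2\|w(t)-w(0)\|\le4\|w(t)\|/\delta,
$$
so $\|w(t)\|\ge\delta r_0/4$. In both cases, the norms lie in $[r,\,12Jr/\delta]$ for some $r>0$.

For indices $i<j$ in such an interval, Lemma 1(a) with $y=w(\tau_j)$ yields
$$
\|w(\tau_i)-w(\tau_j)\|\ge\|w(\tau_{j-1})-w(\tau_j)\|\ge\delta r .
$$
A volume comparison bounds the number of indices by $(1+24J/\delta^2)^d$. Summing over all intervals proves the theorem. ∎

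### 3.2 Lower bound

The exponential dependence in Theorem 6 is necessary, even if we count only almost complete losses of alignment.

> **Theorem 7 (Exponentially many relapses).** There is an absolute constant $T_0$ with the following property. Let $k\ge1$, $b\ge3$ and $T\ge T_0$ be integers, let $R_0\ge1$, and put $K=b^k$. For either loss, there is a dataset of $(2k-1)(b+1)+3$ points in $\mathbb R^{4k}$, with margin $T^{-79K}/R_0$, such that the following holds. For every $\|w(0)\|\le R_0$ and every admissible stepsize, there are times $\tau_2<\dots<\tau_K$ with
> $$
> V(\tau_j)\le C/T\ \text{ for even }j,\qquad V(\tau_j)\ge1-C/T\ \text{ for odd }j .
> $$

The idea is to make the sublevel sets of the risk project approximately onto translated quadrants in a plane. Lemma 2 forces the iterates to follow the corner of the quadrant. We choose a corner whose direction alternates between the two axes about $K$ times. Describing these quadrants directly would take about $K$ constraints, but folding reduces the number to $O(kb)$. Each constraint becomes one training point. The full proof is in Appendix B.

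> **Corollary 8.** Fix $0<\delta_1<\delta_2<1$. For $n\ge12$, $d\ge4$ and $\bar d=\min\{n,d\}$,
> $$
> \log N(n,d)=\Theta\big(\bar d\log(2n/\bar d)\big),
> $$
> with constants depending only on $\delta_1$ and $\delta_2$.

*Proof.* For the upper bound, restart at the first time with $V\le\delta_1$. The stepsize remains admissible. Every update increases $\langle w(t),u_*\rangle$, so the restarted trajectory satisfies
$$
\|w(t)\|\ge\langle w(0),u_*\rangle\ge(1-\delta_1)\|w(0)\|.
$$
Apply Theorem 6 with $\delta=\min\{\delta_2-\delta_1,1/2\}$. If $d\le n$, use $n\le B\le(en/d)^d$. Otherwise restrict to the span of $w(0)$ and the data, which has dimension at most $n+1$, and use $B\le2^n$.

For the lower bound, take
$$
k=\min\{\lfloor d/4\rfloor,\lfloor n/12\rfloor\},\qquad b=\lfloor n/(2k)\rfloor-1.
$$
Then $k\ge\bar d/24$ and $b\ge\max\{5,n/\bar d\}$. The dataset of Theorem 7 has at most $2k(b+1)\le n$ points and embeds in $\mathbb R^d$. For large $T$ it has at least $\lfloor(b^k-1)/2\rfloor\ge b^{k/4}$ relapses. ∎

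**Remark 9.** Taking $b=4$ gives $n=10k-2$ points and $2^{2k-1}-1$ relapses. The example in the introduction is $k=10$. Requiring unit-norm data does not remove the phenomenon. Replace each $z_i$ by the two vectors $(z_i,\pm\sqrt{1-\|z_i\|^2})$. By symmetry, this only appends a zero coordinate to $u_*$ and to the trajectory from zero.

## 4 Discussion and open questions

**The constant in the exponent.** For fixed $d\ge4$, our bounds place $N(n,d)$ between $\Omega(n^{\lfloor d/4\rfloor})$ and $n^{3d+O(1)}$. We do not know the exact degree. Theorem 6 also counts only turns above a fixed size, and leaves open whether the total length of the path $u(t)$ has a margin-free bound.

**Worst-case and typical data.** The margin in Theorem 7 is exponentially small in the number of relapses. There is consequently no conflict with [2], whose guaranteed alignment tends to zero with the margin. The construction shows that sample size, dimension and normalization cannot by themselves guarantee a polynomial number of relapses. Whether a small random perturbation of the data does so remains open.

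## Appendix A. Auxiliary lemma

**Lemma 10.** Fix $m\in\mathbb R$ and a sign, and put $D(\xi)=\ell(m\pm\xi)-\ell(m)\mp\ell'(m)\xi$ for $\xi\ge0$. There is a positive function $\omega$ on $(0,\infty)$, consisting of at most three pieces from $\mathcal F$, such that
$$
D(\xi)\le s\ \Longrightarrow\ \xi\le\omega(s)\ \Longrightarrow\ D(\xi)\le Cs .
$$

*Proof.* We have $D(\xi)=\int_0^\xi(\xi-y)\ell''(m\pm y)\,dy$. For the exponential loss $\ell''(m)=e^{-m}$, and for the logistic loss $\frac14e^{-|m|}\le\ell''(m)\le e^{-|m|}$. In both cases, up to absolute constant factors,
$$
\ell''(m\pm y)\asymp\ell''(m)\,e^{\min\{y,\,2c-y\}}
$$
for some $c\in[0,\infty]$. At the cost of a factor $e^2$, assume $c\ge1$.

Integrating the exponential factor twice gives $e^\xi-1-\xi$ for $\xi\le c$. Beyond $c$, the resulting function has derivative between $e^c-1$ and $2e^c$. Therefore $C_1^{-1}\widetilde D\le D/\ell''(m)\le C_1\widetilde D$ for an absolute constant $C_1$, where
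$$
\widetilde D(\xi)=\begin{cases}\xi^2,&0\le\xi\le1,\\ e^{\xi-1},&1\le\xi\le c,\\ e^{c-1}(1+\xi-c),&\xi\ge c.\end{cases}
$$
Take $\omega(s)=\widetilde D^{-1}(C_1s/\ell''(m))$. ∎

## Appendix B. Lower bound proof

Put $\Omega=T^K$. All implied constants below are absolute, and congruences are modulo $2$. We take $T_0$ large, so that in particular $n$ and $4k$ are at most $\Omega$.

### B.1 Folding the constraints

For $a,x\ge0$ and $0\le j\le K$, let
$$
\chi_j(a,x)=T^ja+T^{-j}x .
$$
For $0\le l\le k$ and $p\in\{0,1\}$, put $b_l=b^{k-l}$ and
$$
\Phi_l^p=\min\{\chi_{jb_l}:\ 0\le j\le b^l,\ j\equiv p\}.
$$
Thus $\Phi_0^0=\chi_0$ and $\Phi_0^1=\chi_K$, while $\Phi_k^p$ is the minimum over all indices of parity $p$. For $l\ge1$ and $0\le i\le b$, define
$$
\alpha_{l,i}=\frac{\sinh(ib_l\log T)}{\sinh(bb_l\log T)} .
$$
These numbers are nonnegative, and $\alpha_{l,b-i}+\alpha_{l,i}\le1$ because $\sinh$ is superadditive on $[0,\infty)$.

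**Lemma 11 (Folding).** For $1\le l\le k$,
$$
\Phi_l^p=\min_{0\le i\le b,\ i\equiv p}\big(\alpha_{l,b-i}\Phi_{l-1}^0+\alpha_{l,i}\Phi_{l-1}^1\big).
$$

*Proof.* By continuity, assume $a,x>0$. Then $\chi_j=2\sqrt{ax}\cosh((j-j_*)\log T)$ for some real $j_*$. Choose nested cells of the grids $b_{l-1}\mathbb Z$ and $b_l\mathbb Z$ in $[0,K]$, both containing the point of $[0,K]$ nearest to $j_*$. At either level, the minima over even and odd multiples of the spacing are attained at the two endpoints of the chosen cell.

Write the endpoints of the larger cell as $j_0\in2b_{l-1}\mathbb Z$ and $j_0\pm b_{l-1}$. For $0\le i\le b$,
$$
\alpha_{l,b-i}\chi_{j_0}+\alpha_{l,i}\chi_{j_0\pm b_{l-1}}=\chi_{j_0\pm ib_l},
$$
because both sides are linear combinations of $T^{ib_l}$ and $T^{-ib_l}$ that agree at $i=0$ and $i=b$. The indices on the right include both endpoints of the smaller cell, and $(j_0\pm ib_l)/b_l\equiv i$. ∎

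Let $\xi\in\mathbb R^{4k}$ have coordinates $x_0,x_1,a,f$ and $G_{l,c}^p$, where $1\le l<k$ and $c,p\in\{0,1\}$. Use the abbreviations
$$
G_{0,c}^0=a+x_c,\qquad G_{0,c}^1=\Omega a+x_c/\Omega,\qquad G_{k,c}^c=f .
$$
The *walls* are the linear forms
$$
W_{l,c,i}(\xi)=\alpha_{l,b-i}G_{l-1,c}^0+\alpha_{l,i}G_{l-1,c}^1-G_{l,c}^{\,i\bmod2},
$$
for $1\le l\le k$, $c\in\{0,1\}$ and $0\le i\le b$, keeping only $i\equiv c$ when $l=k$. There are $(2k-1)(b+1)$ walls, each of norm at most $\Omega^2$.

Put $\kappa=\Omega^{-5}$. Lemma 11 has two consequences.

**(W1)** If $a\ge0$ and all walls are nonnegative, then $f\le\chi_j(a,x_c^+)$ whenever $j\equiv c$, where $x^+=\max\{x,0\}$. Indeed, $G_{l,c}^p\le\Phi_l^p(a,x_c^+)$ by induction on $l$.

**(W2)** Suppose $a,x_0,x_1\ge0$, and $s\le\chi_j(a,x_c)$ whenever $j\equiv c$. Set $G_{l,c}^p=\Phi_l^p(a,x_c)-l\kappa$ for $1\le l<k$, and $f=s-k\kappa$. Then every wall is at least $l\kappa-(l-1)\kappa=\kappa$.

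### B.2 The dataset

Set
$$
\sigma=\Omega^{-11},\qquad\nu=\Omega^{-25},\qquad R=R_0\Omega^{26},\qquad\gamma=\frac{\nu^2}{R\Omega^3}=\frac{\Omega^{-79}}{R_0}.
$$
Associate $\xi$ with a parameter $w$ by dividing the first two coordinates of $w$ by $R$, and the remaining *hidden* coordinates by $\sigma R$. Thus $x_0$, $x_1$, $a$, $f$ and the walls are linear functions of $w$.

Apply (W2) with $a=0$, $x_0=1$, $x_1=1/T$ and $s=\Omega^{-2}$, and call the resulting parameter $w_*$. It satisfies $f(w_*)\ge\kappa$ and $w_*/R=\mathbf e_1+O(1/T)$. Put $u_*=w_*/\|w_*\|$.

Let $a_*$ minimize the strictly convex, coercive function $a\mapsto\ell(2a)+\ell(-a)$. Its derivative at zero is negative, so $a_*>0$. The function
$$
\varphi(a)=\ell(2a_*a)+\ell(-a_*a)
$$
has its minimum at $1$, with $\varphi''(1)>0$.

We specify the data through their inner products with $w$:
$$
\begin{aligned}
\langle w,z_W\rangle&=\sqrt R\,W\quad\text{for each wall }W,&\qquad\langle w,z_f\rangle&=\nu f,\\
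\langle w,z_+\rangle&=2a_*a+\gamma\langle w,u_*\rangle,&\langle w,z_-\rangle&=-a_*a+\gamma\langle w,u_*\rangle .
\end{aligned}
$$
We have $\|z_W\|\le\Omega^2/(\sigma\sqrt R)\le1$, and the other three norms are also less than $1$.

The margins of $u_*$ are at least $\kappa/(2\sqrt R)>\gamma$ on the walls, at least $\nu\kappa/(2R)>\gamma$ on $z_f$, and exactly $\gamma$ on $z_\pm$. Since $(z_++2z_-)/3=\gamma u_*$, every unit vector $u$ has margin at most $\gamma\langle u,u_*\rangle$. Hence the maximum margin is $\gamma$, and its direction is $u_*$.

### B.3 Sublevel sets

For $2T\le s\le2\Omega$ and $c\in\{0,1\}$, define the corner coordinates
$$
X_c(s)=\max_{0\le j\le K,\ j\equiv c}T^j(s-T^j).
$$
These functions are increasing and $\Omega$-Lipschitz, with $1\le X_c(s)\le s^2/4\le\Omega^2$.

Let $y(s)$ be the parameter given by (W2) with $a=1$ and $x_c=X_c(s)$. The first two coordinates of $y(s)/R$ are $X_0(s)$ and $X_1(s)$. Its hidden part has norm at most $\sigma\sqrt{4k}\cdot2\Omega^2\le\Omega^{-8}$. In particular, $\|y(s)\|\le2R\Omega^2$.

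Put $s'=s-(k+1)\kappa>0$, and define the decreasing risk level
$$
\lambda(s)=\frac{\varphi(1)+\ell(\nu s')}{n}.
$$

**Lemma 12.** We have $L(y(s))\le\lambda(s)$. Conversely, if $\|w\|\le R\Omega^3$ and $L(w)\le\lambda(s)$, then
$$
x_c(w)\ge X_c(s)-2\Omega^{-3}\qquad(c=0,1).
$$

*Proof.* On the ball $\|w\|\le R\Omega^3$ we have $|\gamma\langle w,u_*\rangle|\le\nu^2$. By (1), the total loss on $z_\pm$ lies between $e^{-\nu^2}\varphi(a)$ and $e^{\nu^2}\varphi(a)$. Also, $|\nu f|$ and $\nu s'$ are at most $\Omega^{-11}$, and $-\ell'\in[1/3,2]$ on $[-\Omega^{-11},\Omega^{-11}]$.

At $y(s)$, the walls contribute at most $ne^{-\kappa\sqrt R}\le\nu^2$, while $a=1$ and $f=s'+\kappa$. Therefore
$$
n[L(y(s))-\lambda(s)]\le O(\nu^2)-\nu\kappa/3<0 .
$$

For the converse, the risk bound first gives $\varphi(a)=O(1)$, and then
$$
\sum_W\ell(\sqrt R\,W)+[\varphi(a)-\varphi(1)]\le\ell(\nu s')-\ell(\nu f)+O(\nu^2).
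$$
The left side is nonnegative, so $f\ge s'-O(\nu)\ge s-(k+2)\kappa$. The right side is $O(\Omega^{-11})$. Hence every wall is positive and $|a-1|=O(\Omega^{-11/2})\le\kappa$. By (W1), for $j\equiv c$,
$$
x_c^+\ge T^j(f-T^ja)\ge T^j(s-T^j)-\Omega(k+2)\kappa-\Omega^2\kappa .
$$
Maximizing over $j$ gives $x_c^+\ge X_c(s)-2\Omega^{-3}$. This is positive, so $x_c=x_c^+$. ∎

### B.4 Following the corner

Take the grid $s_1=2T<\dots<s_J=2\Omega$ with spacing $\Omega^{-3}$. It has $J\le2\Omega^4$ points and contains $2T^j$ for $1\le j\le K$. In Lemma 2, set $y_i=y(s_i)$ and $\lambda_i=\lambda(s_i)$.

For $t\le t_J$, Lemma 1 gives $\|w(t)-y_J\|^2\le\|w(0)-y_J\|^2+2$. Thus $\|w(t)\|\le R\Omega^3$, and Lemma 12 applies at every $t_i$.

Apply Lemma 2 to any initial segment of the grid, and divide by $R^2$. Its terms are bounded as follows.

- The first squared increment is at most $(\sqrt2\,T^2+1)^2\le3T^4$.
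- Each $X_c$ has increments at most $\Omega^{-2}$ and total increase at most $\Omega^2$. Hidden increments have norm at most $2\Omega^{-8}$. The other squared increments therefore sum to at most $2+4J\Omega^{-16}\le3$.
- The increments of $X_c$ are nonnegative. By Lemma 12, the first two coordinates contribute at most $2\cdot2\cdot2\Omega^{-3}\cdot\Omega^2=8/\Omega$ to the cross term. The hidden coordinates contribute at most $2J\cdot2\Omega^3\cdot2\Omega^{-8}\le16/\Omega$.
- The squared steps contribute at most $2/R^2$.

Consequently,
$$
\|w(t_i)-y(s_i)\|\le2T^2R\qquad\text{for every }i .
$$

Finally, take $s_i=2T^j$ with $2\le j\le K$, and let $c\equiv j$. Then $X_c(s_i)=T^{2j}$. In the maximum defining $X_{1-c}(s_i)$, indices above $j$ give nonpositive values, so $0<X_{1-c}(s_i)\le2T^{2j-1}$. At the time $\tau_j=t_i$, we therefore have
$$
u(\tau_j)=\begin{cases}\mathbf e_1+O(1/T),&j\text{ even},\\ \mathbf e_2+O(1/T),&j\text{ odd}.\end{cases}
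$$
These times are nondecreasing, and consecutive ones differ because their directions differ. Since $u_*=\mathbf e_1+O(1/T)$, Theorem 7 follows. ∎
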